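# A Short Proof of Convergence of Evolutionary Computation for Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Chang's theorem that the ε-greedy elitist-based evolutionary computation (EC) selects an optimal solution of a stochastic combinatorial optimization problem with probability tending to one. The proof uses the strong law of large numbers and one contraction inequality, and it dispenses with the hypothesis that the exploration probabilities have a divergent sum. The original theorem also asserts that the estimated value converges with probability one. That assertion is false as printed. We prove convergence of the value in probability and determine exactly when it is almost sure.

**Keywords:** Evolutionary computation, stochastic combinatorial optimization, explicit averaging, convergence, multi-armed bandit

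## I. Introduction

Let $A=\{1,\dots,n\}$ be a finite set of solutions. Solution $i$ has a finite mean reward $\mu_i=E[r(i,w)]$, where the law $P$ of $w$ is accessible only through independent samples. The stochastic combinatorial optimization (SCO) problem is to find the value $\mu^*=\max_i\mu_i$ and a member of $A^*=\{i:\mu_i=\mu^*\}$.

Rudolph [8] proved convergence of elitist EC with exact evaluations by following a mutation path to an optimum. Chang [2] combined Rudolph's model with the sleeping-experts algorithm of Kleinberg *et al.* [4] to treat SCO. His algorithm maintains a set $A_T$ of awake solutions and an elitist $x(T)$, and it explores with probability $\epsilon_T$. Write $M_T$ for the largest sample mean in $A_T$. Under assumptions A1–A3 below, with $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$, his main result [2, Theorem 2.1] asserts that

$$\Pr\{x(T)\in A^*\}\to1\qquad\text{and}\qquad M_T\to\mu^*\ \text{ with probability one}.$$

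The argument in [2], the only one we know for this theorem, uses an extended Borel–Cantelli lemma, accuracy thresholds for the sample means, and a recurrence argument. It shows that an optimum is awake at infinitely many random times. This alone does not make an optimum likely to be awake at a given late time, because exploration can discard it. The difficulty does not arise for methods that report the best sample mean among all visited solutions, such as those of Andradóttir [1] and Preil and Krapp [6].

This paper replaces that argument by one inequality for the error probability $p_t=\Pr\{x(t)\notin A^*\}$:

$$p_{t+n}\le(1-\delta)p_t+o(1),\qquad \delta>0.$$

It gives the first assertion in full, even without $\sum_t\epsilon_t=\infty$, and the second in probability. The path estimate behind it is Rudolph's. The use of the strong law is as in [1], [2], [6], and a contraction from a uniform chance of success is a classical device going back to Doeblin.

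**We do not prove the theorem exactly as printed, because it is false.** Almost sure convergence of $M_T$ can fail for every admissible schedule $\{\epsilon_t\}$. The phrase "for any realized sequence" of populations in [2] also fails if it is read as conditioning on that sequence. The proof of Theorem 2.1 below is complete by itself. The material after it gives the counterexamples and valid replacements, and then treats the companion bandit theorem of [2].

## II. Elitist-based Evolutionary Computation

We use the model of [2], [8]. The population at step $t$ is $S_t=(x_t^1,\dots,x_t^m)\in A^m$, and in set operations we identify it with the set of its entries. Each of $\lambda$ offspring $o^1,\dots,o^\lambda$ is produced by mating, recombination and mutation, as $\mathbf{mut}(\mathbf{reco}(\mathbf{mat}(S_t)))$. Selection then forms $S_{t+1}=\mathbf{sel}(x_t^1,\dots,x_t^q,o^1,\dots,o^\lambda)$, where $1\le q\le m$. There are constants $\delta_r,\delta_m,\delta_s\in(0,1]$ with the following properties.

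**A1.** Each member of $S_t$ is the output of $\mathbf{reco}(\mathbf{mat}(S_t))$ with probability at least $\delta_r$.

**A2.** From any solution to any other there is a fixed path of distinct solutions, each edge $(y,y')$ of which satisfies $\Pr\{\mathbf{mut}(y)=y'\}\ge\delta_m$.

**A3.** Each solution in the input of $\mathbf{sel}$ appears in its output with probability at least $\delta_s$.

As usual in this model, the bounds apply at each call of an operator, conditionally on all that precedes the call.

### A. Best expert setting

Figure 1 states the algorithm. The samples, exploration coins and uniform draws are independent of everything generated before them.

> Choose $S_1$ arbitrarily, and let $A_1$ consist of one uniformly drawn solution. For $t=1,2,\dots$:
>
> 1. Draw $w^t$ from $P$ and record $r(i,w^t)$ for each $i\in A_t$. For $i\in A$, let $\hat\mu_{i,t}$ be the average of the rewards recorded for $i$ so far (zero if there are none).
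> 2. With probability $\epsilon_t$, *explore*: draw $x(t)$ uniformly from $A$. Otherwise be *greedy*: take any $x(t)\in\arg\max_{i\in A_t}\hat\mu_{i,t}$.
> 3. Put $A_{t+1}=\{x(t)\}\cup S_t$ and generate $S_{t+1}$.

Fig. 1. Chang's ε-greedy elitist-based EC.

Thus $M_t=\max_{i\in A_t}\hat\mu_{i,t}$. Let $\mathcal F_t$ be the history up to and including the choice of $x(t)$.

**Theorem 2.1:** *Suppose that A1–A3 hold and $\epsilon_t\to0$. Then, as $T\to\infty$,*

*(i) $\hat\mu_{i,T}\to\mu_i$ almost surely (a.s.) for every $i\in A$;*

*(ii) $\Pr\{x(T)\in A^*\}\to1$;*

*(iii) $M_T\to\mu^*$ in probability.*

*Proof:* Let $H_t(i)$ be the event that $i$ belongs to one of $S_t,\dots,S_{t+n-1}$. By A2, a path of fewer than $n$ edges leads from $x_t^1$ to $i$. If one vertex of the path is in the current population, the next vertex is in the next population with conditional probability at least $\delta_r\delta_m\delta_s$. Hence

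$$\Pr\{H_t(i)\mid\mathcal F_t\}\ge\delta:=(\delta_r\delta_m\delta_s)^n>0.\tag{1}$$

(i) By (1), $i$ is absent from $S_t,\dots,S_{t+kn-1}$ with probability at most $(1-\delta)^k$. So $i$ is a.s. awake infinitely often. The event that its $k$th sample is taken at time $t$ is determined, together with its earlier samples, before $w^t$ is drawn. Summing over $t$ shows that the $k$th sample has law $P$ and is independent of the earlier ones (this is Doob's optional skipping argument [3]). The strong law of large numbers gives (i).

(ii) By (i), there is an a.s. finite time $\tau$ from which on every optimal solution has a larger sample mean than every nonoptimal one. From then on, a greedy step with an optimum awake chooses an optimum, which is then awake at the next step. So if $\tau\le t<T$ and steps $t+1,\dots,T$ are greedy,

$$x(t)\in A^*\ \text{ or one of }S_t,\dots,S_{T-1}\text{ meets }A^*\quad\Longrightarrow\quad x(T)\in A^*.\tag{2}$$

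Fix $i^*\in A^*$ and take $T=t+n$. By (2), a union bound and (1),

$$\begin{aligned}p_{t+n}&\le\Pr\{x(t)\notin A^*,\ H_t(i^*)\text{ fails}\}+\Pr\{\tau>t\}+\sum_{s=t+1}^{t+n}\epsilon_s\\&\le(1-\delta)p_t+o(1).\end{aligned}$$

Thus $\limsup p_t\le(1-\delta)\limsup p_t$, and so $p_t\to0$.

(iii) By (i), $M_T-\max_{i\in A_T}\mu_i\to0$ a.s. The last maximum equals $\mu^*$ whenever $x(T-1)\in A^*$, so (ii) gives (iii). ∎

The proof needs only finite means and allows several optima. It never conditions on $\tau$, which need not be a stopping time.

We next determine when (iii) holds almost surely. We use Lévy's form of the Borel–Cantelli lemma [9, Theorem 12.15]: if events $D_t$ are adapted to a filtration $\{\mathcal G_t\}$, then, up to a null event, infinitely many of them occur exactly when $\sum_t\Pr\{D_t\mid\mathcal G_{t-1}\}=\infty$.

**Proposition 2.2:** *Under A1–A3, up to a null event,*

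$$M_T\to\mu^*\quad\Longleftrightarrow\quad\sum_t\epsilon_t\,I\{S_t\cap A^*=\emptyset\}<\infty.$$

*Proof:* Both sides hold if $A^*=A$, so suppose $A^*\ne A$. The proof of (i) made no use of the schedule. By (i), $M_T\to\mu^*$ exactly when $A_T$ meets $A^*$ for all large $T$.

Let $D_t$ be the event that $S_t$ misses $A^*$ and step $t$ explores and draws a nonoptimal solution. On $D_t$, the set $A_{t+1}$ misses $A^*$. Conversely, if $t\ge\tau$, $A_t$ meets $A^*$ and $D_t$ fails, then $A_{t+1}$ meets $A^*$. Since an optimum is awake infinitely often, $M_T\to\mu^*$ exactly when finitely many $D_t$ occur.

Let $\mathcal G_t$ be the history through the end of step $t$. Then

$$\Pr\{D_t\mid\mathcal G_{t-1}\}=(1-|A^*|/n)\,\epsilon_t\,I\{S_t\cap A^*=\emptyset\},$$

and Lévy's lemma completes the proof. ∎

**Example 2.3 (the printed statement is false):** Take any $n,m\ge2$, rewards $r(i,w)=I\{i=1\}$, and $S_1=(2,\dots,2)$. Let $\mathbf{reco}\circ\mathbf{mat}$ return a uniformly chosen parent, and let $\mathbf{mut}$ return a uniform element of $A$.

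Selection receives one parent $x$ and $m+1$ offspring. It shuffles the offspring uniformly, relabels them $o^1,\dots,o^{m+1}$, and returns $(y,o^2,\dots,o^m)$. If $o^1=x$, then $y=o^{m+1}$. If $o^1\ne x$, then $y=x$ with probability $1/n$, and $y=o^1$ otherwise.

A1 and A2 hold with $\delta_r=1/m$ and $\delta_m=1/n$. A3 holds because each offspring lands in position 2 with probability $1/(m+1)$, and a parent different from all the offspring survives with probability $1/n$. Given the history before the offspring are produced,

$$\Pr\{y=x\}=\frac1{n^2}+\Big(1-\frac1n\Big)\frac1n=\frac1n.$$

By symmetry $y$ is uniform, and it is independent of $o^2,\dots,o^m$. Hence $S_2,S_3,\dots$ are independent and uniform on $A^m$. They are also independent of the algorithm's other random draws. There are three consequences.

*(a) Almost sure convergence of the value fails whenever $\sum_t\epsilon_t=\infty$.* The events $D_t$, $t\ge2$, are independent with probabilities $\epsilon_t(1-1/n)^{m+1}$. So a.s. infinitely many occur, and $M_T=0$ infinitely often, although $\mu^*=1$. Repeated loss of the optimum is also the mechanism behind Rudolph's nonconvergence theorem for the canonical genetic algorithm [7].

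*(b) Conclusion (ii) need not hold conditionally on every realized sequence.* The event $S_1=\dots=S_T=(2,\dots,2)$ has positive probability. Given this event, $x(T)=1$ exactly when the latest uniform draw, counting that of $A_1$, was $1$. This has probability $1/n$ for every $T$.

*(c) For $\epsilon_t=1/\ln(t+2)$, it fails conditionally on almost every sequence.* Put $\theta=(1-1/n)^m$ and choose $c>0$ with $\theta^c>1/2$. In each interval $[2^k,2^{k+1})$, $k\ge1$, place $\lfloor 2^k/\lceil ck\rceil\rfloor$ disjoint blocks of $\lceil ck\rceil$ consecutive steps. The populations miss $1$ throughout such a block with probability $\theta^{\lceil ck\rceil}$. These events are independent and their probabilities have infinite sum, so a.s. infinitely many occur.

If $[u,T]$ is a block in which $1$ is missed, then $x(T)\ne1$ whenever the block contains an exploration and its last exploration draws a nonoptimal solution. Therefore

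$$\Pr\{x(T)\ne1\mid S_1,S_2,\dots\}\ge\Big(1-\frac1n\Big)\Big(1-e^{-\sum_{s=u}^T\epsilon_s}\Big).$$

The sum in the exponent tends to $c/\ln2>0$ along these blocks. ∎

The conditional statement does hold for faster schedules, including the choice $\epsilon_t=1/t$ suggested in [2].

**Corollary 2.4:** *Suppose that A1–A3 hold, $\epsilon_t\ln t\to0$, and the sequence $S=(S_1,S_2,\dots)$ is independent of the exploration coins. Then $\Pr\{x(T)\in A^*\mid S\}\to1$ a.s.*

*Proof:* For large $T$, put $u=T-n\lceil2\delta^{-1}\ln T\rceil$. By (1), the probability that $S_u,\dots,S_{T-1}$ all miss $A^*$ is at most $T^{-2}$. So a.s. this happens for only finitely many $T$. For the other $T$, (2) gives

$$\Pr\{x(T)\notin A^*\mid S\}\le\Pr\{\tau>u\mid S\}+\sum_{s=u+1}^T\epsilon_s.$$

The first term tends to zero a.s. because $\tau<\infty$ a.s. The second is a sum of $O(\ln T)$ terms, each uniformly $o(1/\ln T)$. ∎

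### B. Multi-armed bandit setting

In Chang's bandit algorithm, a solution (an arm) receives one sample when it first wakes, and one more each time it is chosen as $x(t)$. Exploration is uniform on $A_t$. A greedy step maximizes $\hat\mu_{i,t}+\sqrt{8\ln t/n_{i,t}}$ over $A_t$, where $\hat\mu_{i,t}$ and $n_{i,t}$ are the sample mean and sample count at the moment of choice. A2 is strengthened as follows.

**A2′.** $\Pr\{\mathbf{mut}(x)=y\}\ge\delta_m$ for all $x,y\in A$.

Chang expected convergence to hold also when the square-root bonus is deleted, but did not prove it. The proof of Theorem 2.1 covers that variant.

**Theorem 2.5:** *Suppose that A1, A2′ and A3 hold, $\epsilon_t\to0$, and $\sum_t\epsilon_t=\infty$. Then (i)–(iii) hold for the bandit algorithm without the bonus.*

*Proof:* Given $\mathcal F_t$, arm $i$ belongs to $S_{t+1}\subseteq A_{t+2}$ with probability at least $\delta_m\delta_s$. Hence

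$$\Pr\{x(t+2)=i\mid\mathcal F_t\}\ge\delta_m\delta_s\epsilon_{t+2}/n.$$

These bounds have infinite sum over the even $t$ or over the odd $t$. Lévy's lemma along that subsequence shows that $i$ is a.s. sampled infinitely often. The rest of the proof of Theorem 2.1 applies unchanged. ∎

With the bonus, [2, Theorem 2.2] asserts (ii) under the same hypotheses, for rewards in $[0,1]$ and a unique optimum. It is well known that such a bonus forces infinitely many suboptimal plays (see, e.g., [5, Appendix E.3]). Here it can prevent even convergence in probability.

**Example 2.6 (the bonus version can fail):** Use Example 2.3 with $n=m=2$ and $\epsilon_t=1/((t+2)\ln(t+2))$, and break ties in favor of arm 1. All hypotheses of [2, Theorem 2.2] hold. Put $N_t=1+\#\{s<t:x(s)=2\}$. When both arms are awake, a greedy step chooses arm 2 exactly on the event

$$B_t=\Big\{\sqrt{8\ln t}\,\big(N_t^{-1/2}-(t+1-N_t)^{-1/2}\big)>1\Big\}=\{N_t\le h(t)\}.$$

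Here $h(t)$ is a deterministic integer with $h(t)\le8\ln t$ and $h(t)\sim8\ln t$.

Suppose that $p_t=\Pr\{x(t)=2\}\to0$. For $t\ge3$, the population $S_{t-1}$ is independent of $x(1),\dots,x(t-1)$ and contains arm 2 with probability $3/4$. So $p_t\ge\frac34(1-\epsilon_t)\Pr(B_t)$. Hence $\Pr(B_t)\to0$, and

$$E[N_T]\ge(8-o(1))\ln T.\tag{3}$$

Let $t_k=\min\{t:h(t)\ge k\}$, which tends to infinity with $k$. For each $k$, arm 2 is played at most once with $N_t=k$. If that play occurs on $B_t$, then $t\ge t_k$ and $N_{t_k}\le k\le h(t_k)$, so $B_{t_k}$ occurs. Therefore

$$\sum_{t\le T}\Pr\{x(t)=2,\ B_t\}\le\sum_{k\le8\ln T}\Pr(B_{t_k})=o(\ln T).$$

Outside $B_t$, arm 2 is played only by exploration or because arm 1 is asleep. The latter requires $x(t-1)=2$ and $S_{t-1}=(2,2)$. Thus, for $t\ge3$,

$$p_t\le\Pr\{x(t)=2,\ B_t\}+\epsilon_t+\tfrac14p_{t-1}.$$

Summing, and using $\sum_{t\le T}\epsilon_t=O(\ln\ln T)$, gives $E[N_T]=1+\sum_{t<T}p_t=o(\ln T)$. This contradicts (3). ∎

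## III. Concluding Remarks

In the best expert setting, the population already supplies all the exploration that convergence needs. Probability one convergence can therefore be restored in two ways. One may keep the schedule and report $\max_{i\in A}\hat\mu_{i,T}$, which tends to $\mu^*$ a.s. by Theorem 2.1(i). Or one may take $\sum_t\epsilon_t<\infty$. Then $M_T\to\mu^*$ a.s. by Proposition 2.2. Since only finitely many steps explore, (1) and (2) also show that a.s. $x(T)\in A^*$ for all large $T$.
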